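# Rank-Based Stein Screening Selects the Relevant Features of Every Deep ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery of the $s$ features, out of $p$, on which a deep ReLU network depends. Du, Li, Gu and Feng (2025) recover them by the second-order Stein's formula from $n=\Omega(p^2)$ observations when an expected Hessian is nonsingular, and from $n=\Omega(s\log p)$ under a further condition on its diagonal. We remove both conditions, together with their incoherence condition, for Gaussian and Gaussian mixture designs. Our procedure sorts the data by the response and thresholds one cumulative sum per feature. It is consistent for every network, with arbitrary biases and latent noise inputs, once $n\ge\Gamma^C\log p$. Here $\Gamma$ is the ratio of the network's scale to its weakest feature effect, and $C$ depends only on the numbers of neurons and mixture components. The key step is an inequality showing that no relevant direction of a ReLU network can be hidden from second-order inverse regression. We also treat an unknown dense covariance matrix and Hölder smooth functions. Finally, we prove that efficient statistical query algorithms need an exponent $C$ that grows with the network size.

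## 1 Introduction

Given a response $y$ and features $x\in\mathbb R^p$, feature selection asks which coordinates of $x$ influence $y$. We study this question under the model
$$y=\Psi\{g(x,\xi)+\epsilon\}.\tag{1}$$
Here $g$ is a ReLU network that depends on $x$ only through a set $\mathcal S_0$ of $s$ coordinates, $\xi$ is an unobserved Gaussian input, $\epsilon$ is noise, and $\Psi$ is an unknown strictly increasing function. Ordinary regression is the case where $\xi$ is absent and $\Psi$ is the identity. The latent input lets a feature affect the spread of $y$ without affecting its mean.

Order $\log p$ observations are needed even in linear models (Wainwright, 2009). For smooth regression functions and fixed $s$, this order is attained by searching over subsets (Comminges and Dalalyan, 2012). Methods that train a sparse network, such as DFS (Chen et al., 2021) and LassoNet (Lemhadri et al., 2021), replace the search by a nonconvex optimization.

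Du et al. (2025) avoid both by using the eigenvectors of $\mathbb E[yT(x)]$, where $T$ is the second-order score. Their main theorem gives selection consistency for bias-free networks when $n=\Omega(p^2)$, assuming a nonsingular expected Hessian and an incoherent first layer. Their screening theorem lowers this to $n=\Omega(s\log p)$, and its proof also needs the relevant diagonal entries of $\mathbb E[yT(x)]$ to stay away from zero.

These conditions exclude simple networks. Under a standard Gaussian design, $\mathbb E[yT(x)]$ vanishes for every odd $g$. It vanishes together with $\mathbb E[yx]$ for
$$g(x)=|x_1|+|x_2|-\big(|x_1+x_2|+|x_1-x_2|\big)/\sqrt2 ,$$
a type of cancellation studied by Diakonikolas et al. (2020) and Liu and Yan (2026).

The matrix $\mathbb E[yT(x)]$ goes back to principal Hessian directions (Li, 1992). A classical remedy for its blind spots is to replace $y$ by indicators of slices of $y$. This gives sliced average variance estimation (Cook and Weisberg, 1991), cumulative slicing (Zhu et al., 2010), and related screening rules (Jiang and Liu, 2014; Fan et al., 2015). Our statistic belongs to this family. Guarantees for such methods *assume* that the sliced moments detect the relevant variables. We *prove* that they do so for every ReLU network, with a polynomial bound that is uniform over the weights.

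This has three consequences. First, selection consistency needs no condition on the Hessian or on coherence, and the procedure needs no knowledge of the architecture or of $s$. Second, for networks of a given size, the sample size is logarithmic in $p$ and polynomial in $s$ and the inverse signal strength. Third, each feature is tested separately, however complicated the interactions are.

Section 2 describes the model and the procedure. Section 3 states the consistency results, and Section 4 treats an unknown covariance matrix. Section 5 examines the remaining restrictions, and Section 6 concludes. All proofs are in the supplementary material.

**Notations:** We write $\|\cdot\|$ for the Euclidean norm. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are the entrywise $\ell_1$ and $\ell_\infty$ norms, $\|\cdot\|_F$ is the Frobenius norm, and $\phi_{\min}$ is the smallest eigenvalue. The standard normal density in any dimension is $\varphi$, and $\partial_v$ is the derivative along $v$. Constants $c,C$ may change from line to line. Throughout, $p\ge2$, $s\ge1$ and $0<\nu<1$.

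## 2 Feature selection via a sliced second-order Stein's formula

### 2.1 Problem setup

Let $\sigma(t)=\max(t,0)$. Let $\mathscr G_N$ be the class of networks
$$g(u)=W_{\ell+1}\sigma\big(W_\ell\cdots\sigma(W_1u+b_1)\cdots+b_\ell\big)+b_{\ell+1}$$
with $\ell\ge1$ hidden layers and at most $N$ hidden neurons in total. The input dimension, weights and biases are unrestricted. In particular, $s$ may be much larger than $N$.

We observe $n$ independent copies of $(x,y)$ from (1), with $g\in\mathscr G_N$ and $u=(x,\xi)$. The vector $\xi$ is standard Gaussian of any dimension, and $x,\xi,\epsilon$ are independent. The target is
$$\mathcal S_0=\{j: g\text{ is not constant in }x_j\}.$$
Du et al. (2025) define $\mathcal S_0$ through the nonzero columns of $W_1$. The two definitions agree under their Hessian condition when $W_1$ has full row rank. In general, later layers can cancel a nonzero column, so the definition above is the identifiable one.

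### 2.2 Subset estimation via cumulative sums

If $x$ has density $P$, its second-order score is $T(x)=\nabla^2P(x)/P(x)$. For $x\sim\mathcal N(0,\Sigma)$ this is $\Sigma^{-1}xx^\top\Sigma^{-1}-\Sigma^{-1}$. Put $\psi_t(x)=\mathbb P(y\le t\mid x)$. Differentiating $\int\psi_t(x)P(x-a)\,dx$ twice in $a$ gives Stein's formula in the form
$$H(t):=\mathbb E\big[\mathbf 1\{y\le t\}T(x)\big]=\nabla_a^2\,\mathbb E\,\psi_t(x+a)\big|_{a=0}.\tag{2}$$
Thus $H(t)$ vanishes outside $\mathcal S_0\times\mathcal S_0$. We measure the signal by
$$\Delta_j=\rho^{-1}\sup_t|H_{jj}(t)|,\qquad \Delta=\min_{j\in\mathcal S_0}\Delta_j ,$$
where $\rho$ is a scale of the design, fixed in Assumption 1 below.

> **Algorithm 1: Rank-based Stein screening**
>
> **Input:** data $(x_i,y_i)_{i\le n}$, the score $T$ with its scale $\rho$, and a level $\nu$.
>
> 1. For each $j$, compute $\displaystyle\widehat\Delta_j=\max_t\Big|\frac1{n\rho}\sum_{i=1}^n\mathbf 1\{y_i\le t\}T_{jj}(x_i)\Big|$.
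> 2. Set $\kappa=\sqrt{32\log(4p/\nu)/n}$.
> 3. **Return** $\widehat{\mathcal S}_0=\{j:\widehat\Delta_j\ge\kappa\}$.

Given the diagonal scores, the cost is one sort and $O(np)$ further operations. For a standard Gaussian design the scores are simply $x_{ij}^2-1$. Neither $\widehat\Delta_j$ nor $\Delta_j$ depends on $\Psi$, so in the proofs we take $\Psi$ to be the identity.

### 2.3 Comparisons with filtered PCA and the generative leap

Apart from Du et al. (2025), the closest results concern learning networks under $\mathcal N(0,I_p)$.

Chen, Klivans and Meka (2022) learn bias-free networks from noiseless labels, using matrices like $H(t)$. Their sample size is linear in $p$ and exponential in the inverse accuracy. They show that such a matrix reveals one relevant direction, and describe a direct bound in the other directions as very challenging. They therefore alternate between finding directions and enumerating networks. Diakonikolas et al. (2025) remove the dependence on network size, again without biases and with exponential dependence on the inverse accuracy.

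Damian, Lee and Bruna (2025) allow biases and show that piecewise linear links have generative leap at most two. Their estimator conditions on previously found directions. It uses order $p$ observations, with an unquantified constant that depends on the link. Joshi et al. (2024) characterize the query complexity of finding a fixed number of relevant coordinates under product designs, through exponents of the same kind.

Proposition 2 below shows that for ReLU networks no conditioning is needed: all relevant directions appear at the first step, each with polynomially large signal. This is what permits a marginal test with $\log p$ observations, even when some inputs are never observed.

Polynomial dependence on the *width* is known for bias-free networks with one hidden layer and restricted output signs (Zheng, 2026; Diakonikolas et al., 2026; Liu and Yan, 2026). We do not obtain that for general networks, and Theorem 4 gives an obstruction.

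## 3 Feature selection consistency

We treat networks in Section 3.1 and Hölder smooth functions in Section 3.2.

### 3.1 Feature selection consistency in DNNs

**Assumption 1.** The design is $x\sim\sum_{i=1}^J\pi_i\mathcal N(m_i,\Sigma_i)$, with $\phi_{\min}(\Sigma_i)\ge1/\rho$ for all $i$ and some $\rho\ge1$.

The case $J=1$ is a correlated Gaussian design. No separation of the components and no lower bound on their weights is required. This assumption alone controls the sampling error.

**Proposition 1.** Suppose Assumption 1 holds and the conditional law of $y$ given $x$ depends only on $x_{\mathcal S_0}$. If $n\ge8\log(4p/\nu)$, then $\mathbb P(\widehat{\mathcal S}_0\subseteq\mathcal S_0)\ge1-\nu$. If $n\ge128\Delta^{-2}\log(4p/\nu)$, then $\mathbb P(\widehat{\mathcal S}_0=\mathcal S_0)\ge1-\nu$.

**Assumption 2.** Each function $g_i(z,\xi)=g(m_i+\Sigma_i^{1/2}z,\xi)$ is $L$-Lipschitz and has $|g_i(0,0)|\le L$. Also, $\mathbb P(|\epsilon|\ge t)\le2e^{-t^2/(2L^2)}$ for $t\ge0$.

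Every network with sub-Gaussian noise satisfies Assumption 2 for some $L$, so it only names a scale. Define
$$\delta=\min_{j\in\mathcal S_0}\big\{\mathbb E(\partial g/\partial x_j)^2\big\}^{1/2},\qquad \Gamma=2\sqrt\rho\,L/\delta .$$
The definition of $\mathcal S_0$ forces $\delta>0$. In a linear model, $\delta$ is the smallest absolute value of a nonzero coefficient. Since $\|\nabla_xg\|^2\le\rho L^2$, we have $\Gamma\ge2\sqrt s$.

The next proposition is the main technical result.

**Proposition 2.** Under model (1) with $g\in\mathscr G_N$ and Assumptions 1 and 2, there is $C=C(N,J)$ such that every unit vector $v\in\mathbb R^p$ satisfies
$$\rho^{-1}\sup_t|v^\top H(t)v|\ \ge\ \left(\frac{\mathbb E(\partial_vg)^2}{4\rho L^2}\right)^{C}.$$

The left side involves signed integrals, in which the contributions of different neurons may cancel. The right side is the mean of a square. To pass between them, we show that the moment generating functions of $g$ on its linear pieces solve a triangular differential system. This system is too rigid to allow complete cancellation.

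**Theorem 1.** Consider model (1) with $g\in\mathscr G_N$, and suppose Assumptions 1 and 2 hold. There is $C=C(N,J)$ such that, whenever
$$n\ge\Gamma^{C}\log(p/\nu),$$
Algorithm 1 satisfies $\mathbb P(\widehat{\mathcal S}_0=\mathcal S_0)\ge1-\nu$.

For these designs, Theorem 1 replaces the requirement $n\gtrsim p^2+\log^2\nu$ of Du et al. (2025) by $n\gtrsim\log(p/\nu)$, which is the optimal order in $p$. Their Assumptions 1, 2, 4 and 5 are not needed. The bound is uniform over all networks with given $N$ and $\Gamma$, including those with nearly parallel or nearly cancelling neurons.

Proposition 2 and (2) also show that $j\notin\mathcal S_0$ if and only if $y$ is independent of $x_j$ given the other features. With latent inputs this equivalence can fail for smooth functions: $\xi_1\cos x_1+\xi_2\sin x_1$ is independent of $x_1$.

When features are weak only because there are many of them, the exponent of $s$ is explicit. We can always write $g(x,\xi)=f(Wx,\xi)$, where the $k$ rows of $W$ are an orthonormal basis of the range of $\mathbb E[\nabla_xg\nabla_xg^\top]$. Let $\gamma^2$ be the smallest nonzero eigenvalue of that matrix.

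**Corollary 1.** The conclusion of Theorem 1 also holds when
$$n\ge\Big(\frac{2\sqrt\rho\,L}{\gamma}\Big)^{C}\,\frac{\log(p/\nu)}{\min_{j\in\mathcal S_0}\|W_{\cdot j}\|^4},\qquad C=C(N,J).$$

In the incoherent regime of Du et al., $\|W_{\cdot j}\|^2\asymp k/s$. For bounded $\sqrt\rho L/\gamma$, order $(s/k)^2\log p$ observations then suffice, whatever the expected Hessian is. The class includes sparse phase retrieval, for which there is evidence that efficient methods need order $s^2$ observations up to logarithms (Arpino and Venkataramanan, 2023).

### 3.2 Feature selection consistency in Hölder smooth functions

Now let $y=\Psi\{G(x_{\mathcal S_0})+\epsilon\}$, where $\epsilon$ is sub-Gaussian and independent of $x$. Assume that $G:\mathbb R^s\to\mathbb R$ is $\beta$-Hölder, $0<\beta\le1$, and is not constant in any of its arguments.

Some exceptions are unavoidable here. Take $\Sigma=I$, $s\ge3$ and $G(u)=\cos\{2\pi\sum_j\Phi(u_j)\}$, with $\Phi$ the normal distribution function. Then $y$ is independent of every pair of features, so $H\equiv0$. The next theorem shows that such failures require a special covariance matrix, and cannot occur close to a network of given size.

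**Theorem 2.**

(a) For every such $G$ there is a Lebesgue null set $\mathcal E_G$ of positive definite $s\times s$ matrices with the following property. If $x\sim\mathcal N(0,\Sigma)$ satisfies Assumption 1 and $\Sigma_{\mathcal S_0\mathcal S_0}\notin\mathcal E_G$, then Algorithm 1 returns $\mathcal S_0$ with probability at least $1-\nu$ when $n\ge C\rho^2\log(p/\nu)$. Here $C$ depends only on $G$, $\Sigma_{\mathcal S_0\mathcal S_0}$ and the law of $\epsilon$.

(b) Let $g\in\mathscr G_N$ be a function of $x$ with relevant set $\mathcal S_0$. Suppose Assumptions 1 and 2 hold, and $G(x_{\mathcal S_0})$ obeys the tail bound imposed on $\epsilon$. There is $C=C(N,J)$ such that, if $\mathbb E(G-g)^2\le L^2\Gamma^{-C}$ and $n\ge\Gamma^C\log(p/\nu)$, then Algorithm 1 returns $\mathcal S_0$ with probability at least $1-\nu$.

Part (a) imposes no nondegeneracy condition on $G$. It follows the idea of Cornacchia et al. (2025) that perturbing the design removes hard cases. They perturb the mean rather than the covariance.

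## 4 A selection mechanism for unknown covariance in high dimensions

Suppose $x\sim\mathcal N(0,\Sigma)$ with $\Sigma$ unknown. The plug-in theorem of Du et al. (2025) needs $n=\Omega(p^2)$, and a dense $\Sigma^{-1}$ cannot be estimated when $n\ll p$. However, $H(t)$ is sparse for every $\Sigma$, and it solves
$$\Sigma H(t)\Sigma=Q(t):=\mathbb E\big[\mathbf 1\{y\le t\}(xx^\top-\Sigma)\big].$$
We estimate it directly, as Tang et al. (2020) do for the principal Hessian matrix. We use a Dantzig-type program (Candès and Tao, 2007).

> **Algorithm 2: Selection without the score**
>
> **Input:** data $(x_i,y_i)_{i\le n}$ and a level $\nu$.
>
> 1. Set $\eta=\sqrt{32\log(8p^2/\nu)/n}$, $\widehat\Sigma=n^{-1}\sum_ix_ix_i^\top$ and $\widehat Q(t)=n^{-1}\sum_i\mathbf 1\{y_i\le t\}(x_ix_i^\top-\widehat\Sigma)$.
> 2. For $t\in\{y_1,\dots,y_n\}$, let $\widehat H(t)$ minimize $\|A\|_1$ over symmetric $A$ with $\|\widehat\Sigma A\widehat\Sigma-\widehat Q(t)\|_{\max}\le\eta^{1/2}$. If there is no such $A$, set $\widehat H(t)=0$.
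> 3. **Return** $\widehat{\mathcal S}_0=\{j:\max_{t,k}|\widehat H_{jk}(t)|\ge\eta^{1/8}\}$.

**Theorem 3.** Let $x\sim\mathcal N(0,\Sigma)$ with $\max_j\Sigma_{jj}\le1$ and $\phi_{\min}(\Sigma)\ge1/\rho$. Suppose the conditional law of $y$ given $x$ depends only on $x_{\mathcal S_0}$, and put
$$\bar\Delta=\min\Big\{1,\ \min_{j\in\mathcal S_0}\max_k\sup_t|H_{jk}(t)|\Big\}.$$
Algorithm 2 returns $\mathcal S_0$ with probability at least $1-\nu$ if $n\ge32(3\rho^2s/\bar\Delta)^{16}\log(8p^2/\nu)$. In particular, under model (1) with $g\in\mathscr G_N$ and Assumption 2, it suffices that
$$n\ge(\rho\Gamma)^{C}\log(p/\nu),\qquad C=C(N).$$

The algorithm solves $n$ linear programs of polynomial size. Neither $\Sigma$ nor its inverse needs to be sparse, and the largest eigenvalue of $\Sigma$ may grow with $p$. For square-integrable $y$ we have $\mathbb E[yT(x)]=-\int H(t)\,dt$. Hence $\bar\Delta>0$ also for every Hölder function whose expected Hessian has no zero row in $\mathcal S_0$.

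## 5 Additional issues

We first ask whether the exponent in Theorem 1 could be an absolute constant. A *statistical query* algorithm with tolerance $\tau$ adaptively submits functions $f(x,y)$ with values in $[-1,1]$. For each it receives an arbitrary number within $\tau$ of $\mathbb Ef$. This models procedures built from sample averages, with $\tau$ of order $n^{-1/2}$.

**Theorem 4.** For every integer $q\ge1$ there is $N$ such that the following holds for all sufficiently large perfect squares $s$ and all $p\ge4s^2$. There is a family of models $y=g(x)+\epsilon$, with $g\in\mathscr G_N$, $x\sim\mathcal N(0,I_p)$, $\epsilon\sim\mathcal N(0,1)$, $|\mathcal S_0|=s$ and a common $\Gamma\asymp s^{5/8}$, on which any deterministic statistical query algorithm with tolerance $\Gamma^{-q}$ needs at least $\Gamma^{-2q}p^{\sqrt s/2}/11$ queries to identify $\mathcal S_0$.

Thus, for algorithms making polynomially many queries, the exponent of $\Gamma$ must be unbounded as $N$ grows.

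We next consider the design. Du et al. state their main theorem for sub-Gaussian designs with a known sub-exponential score. Proposition 2 cannot hold in that generality. If a smooth density is constant on a cube and $g$ is supported inside the cube, then $H\equiv0$. Removing the Hessian condition therefore requires some restriction on the design, such as Assumption 1.

## 6 Discussion

We have shown that every relevant feature of a ReLU network is visible to a marginal second-order statistic under Gaussian and Gaussian mixture designs. This gives exact selection from a logarithmic number of observations, without conditions on the weights beyond their scale and the size of the weakest effect.

Three limitations remain. The exponent $C(N,J)$ comes from the Łojasiewicz inequality; we have not computed it, and it may be very large. Neither algorithm uses it. For mixtures with $J\ge2$, we assume that the score is known. Finally, the results are theoretical, and we have not assessed the procedures numerically.

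## References

Arpino, G. and Venkataramanan, R. (2023). Statistical-computational tradeoffs in mixed sparse linear regression. *COLT*.

Belkin, M. and Sinha, K. (2010). Polynomial learning of distribution families. *FOCS*.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Candès, E. and Tao, T. (2007). The Dantzig selector. *Ann. Statist.* 35.

Chen, S., Klivans, A. and Meka, R. (2022). Learning deep ReLU networks is fixed-parameter tractable. *FOCS 2021*; arXiv:2009.13512.

Chen, Y., Gao, Q., Liang, F. and Wang, X. (2021). Nonlinear variable selection via deep neural networks. *J. Comput. Graph. Statist.* 30.

Comminges, L. and Dalalyan, A. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *Ann. Statist.* 40.

Cook, R. D. and Weisberg, S. (1991). Discussion of "Sliced inverse regression for dimension reduction". *JASA* 86.

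Cornacchia, E., Mikulincer, D. and Mossel, E. (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.

Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap. arXiv:2506.05500.

Diakonikolas, I., Diakonikolas, J., Wang, P. and Zarifis, N. (2026). Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

Diakonikolas, I., Iakovidis, G., Kane, D. and Ren, L. (2025). Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.

Diakonikolas, I., Kane, D., Kontonis, V. and Zarifis, N. (2020). Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. *COLT*.

Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Du, J., Li, Z., Gu, Z. and Feng, L. (2025). A nonparametric statistics approach to feature selection in deep neural networks with theoretical guarantees. arXiv:2512.13565.

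Fan, Y., Kong, Y., Li, D. and Zheng, Z. (2015). Innovated interaction screening for high-dimensional nonlinear classification. *Ann. Statist.* 43.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* 64.

Jiang, B. and Liu, J. S. (2014). Variable selection for general index models via sliced inverse regression. *Ann. Statist.* 42.

Joshi, N., Misiakiewicz, T. and Srebro, N. (2024). On the complexity of learning sparse functions with statistical and gradient queries. *NeurIPS*.

Koyama, T. (2013). Holonomic modules associated with multivariate normal probabilities of polyhedra. arXiv:1311.6905.

Lemhadri, I., Ruan, F., Abraham, L. and Tibshirani, R. (2021). LassoNet: a neural network with feature sparsity. *JMLR* 22.

Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction. *JASA* 87.

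Liu, Z. and Yan, Y. (2026). Learning ReLU networks with few negative output weights in polynomial time. arXiv:2612.46329.

Nisan, N. and Wigderson, A. (1994). Hardness vs randomness. *J. Comput. System Sci.* 49.

Shidlovskii, A. B. (1989). *Transcendental Numbers*. de Gruyter.

Tang, C. Y., Fang, E. X. and Dong, Y. (2020). High-dimensional interactions detection with sparse principal Hessian matrix. *JMLR* 21.

van der Put, M. and Singer, M. (2003). *Galois Theory of Linear Differential Equations*. Springer.

Wainwright, M. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* 55.

Zheng, Z. (2026). Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.

Zhu, L.-P., Zhu, L.-X. and Feng, Z.-H. (2010). Dimension reduction in regressions through cumulative slicing estimation. *JASA* 105.

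---

# Supplementary Material

## A Proof of Proposition 2

The proof adapts four known tools. Gaussian integrals over the faces of a polyhedron satisfy a closed differential system (Koyama, 2013). Exterior powers reduce invariant subspaces of such systems to invariant lines (van der Put and Singer, 2003). A determinant bounds orders of vanishing, as in Shidlovskii's lemma (Shidlovskii, 1989). Real algebraic geometry turns identifiability from finitely many moments into a polynomial bound, as in Belkin and Sinha (2010).

### A.1 A triangular differential system

Let $\alpha,c\in\mathbb R^m$ and $U\in\mathbb R^{m\times m}$ satisfy
$$U_{ij}\ne0\ \Longrightarrow\ \alpha_i>\alpha_j.\tag{3}$$
Put $\Lambda(\lambda)=\operatorname{diag}(\lambda\alpha+c)+U$. For a row vector $r\in\mathbb R(\lambda)^m$ of rational functions, define $\mathcal Dr=r'+r\Lambda$. If $M'=\Lambda M$, then $(rM)'=(\mathcal Dr)M$.

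**Lemma 1.** Every $\mathbb R(\lambda)$-subspace $\mathcal R\subseteq\mathbb R(\lambda)^m$ with $\mathcal D\mathcal R\subseteq\mathcal R$ has a basis of constant vectors.

*Proof.* Let $d=\dim\mathcal R\ge1$. Extend $\mathcal D$ to the $d$th exterior power by the Leibniz rule. For $I\subseteq\{1,\dots,m\}$ of size $d$, put $\alpha_I=\sum_{i\in I}\alpha_i$ and $c_I=\sum_{i\in I}c_i$. The matrix $U$ acts on a standard basis vector $e_I$ by replacing one index $i$ by an index $j$ with $U_{ij}\neq0$. By (3), this strictly decreases $\alpha_I$. Hence, in coordinates,
$$(\mathcal D\omega)_I=\omega_I'+(\lambda\alpha_I+c_I)\omega_I+\sum_{I':\,\alpha_{I'}>\alpha_I}u_{I'I}\,\omega_{I'}$$
for some real constants $u_{I'I}$.

Let $\omega$ be the exterior product of a basis of $\mathcal R$, rescaled so that its coordinates are polynomials with no common factor. Invariance gives $\mathcal D\omega=\chi\omega$ for a rational function $\chi$. Since $\mathcal D\omega$ is polynomial and the coordinates of $\omega$ have no common factor, $\chi$ is a polynomial. Thus
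$$\omega_I'+(\lambda\alpha_I+c_I-\chi)\omega_I=-\sum_{I':\,\alpha_{I'}>\alpha_I}u_{I'I}\,\omega_{I'}.\tag{4}$$

Let $\alpha^*=\max\{\alpha_I:\omega_I\ne0\}$. If $\alpha_I=\alpha^*$ and $\omega_I\ne0$, the right side of (4) is zero. Comparing degrees gives $\chi=\lambda\alpha^*+c_I$ and $\omega_I'=0$. So all coordinates at level $\alpha^*$ are constant.

Now take the sets with $\alpha_I<\alpha^*$ in decreasing order of $\alpha_I$. By induction the right side of (4) is constant. The factor $\lambda\alpha_I+c_I-\chi$ has degree exactly one, so the left side has positive degree unless $\omega_I=0$. Hence $\omega_I=0$.

Therefore $\omega$ is constant, and $\mathcal R=\{r:r\wedge\omega=0\}$ is the kernel of a constant matrix. ∎

We use the Łojasiewicz inequality in the following form (Bochnak et al., 1998, Corollary 2.6.7). Let $f_1,f_2$ be continuous semialgebraic functions on a compact semialgebraic set, and suppose $f_2=0$ wherever $f_1=0$. Then $|f_2|^q\le C|f_1|$ on that set, for some integer $q\ge1$ and some $C$.

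**Lemma 2.** Let $K=m(m+3)/2$. Let $\mathcal Z$ be the set of tuples $(\alpha,c,U,a,b,\mu)$, with $a,b$ row vectors and $\mu$ a column vector of length $m$, whose entries all lie in $[-1,1]$ and which satisfy
$$U_{ij}\,(U_{ij}^2-\alpha_i+\alpha_j)=0\quad\text{for all }i,j.\tag{5}$$
Let $M$ solve $M'=\Lambda M$ with $M(0)=\mu$, and put $h(\lambda)=(\lambda a+b)M(\lambda)$. There are $q$ and $C$, depending only on $m$, such that on $\mathcal Z$,
$$|a\mu|^q\le C\max_{0\le k<K}|h^{(k)}(0)|.$$

*Proof.* The set $\mathcal Z$ is compact and semialgebraic. Differentiating the system gives
$$M^{(k+1)}(0)=(\operatorname{diag}c+U)M^{(k)}(0)+k\operatorname{diag}(\alpha)M^{(k-1)}(0).\tag{6}$$
So each $h^{(k)}(0)=k\,aM^{(k-1)}(0)+bM^{(k)}(0)$ is a polynomial in the tuple. By the Łojasiewicz inequality, it suffices to show that $h(\lambda)=O(\lambda^K)$ at zero implies $a\mu=0$.

Condition (5) implies (3). We may assume $a\neq0$. Put $r_0=\lambda a+b$ and $r_{k+1}=\mathcal Dr_k$. Then $h^{(k)}=r_kM$, and $r_k$ is polynomial of degree at most $k+1$. Let $d\le m$ be the first index for which $r_d$ lies in the $\mathbb R(\lambda)$-span $\mathcal R$ of $r_0,\dots,r_{d-1}$. This span has dimension $d$ and is invariant under $\mathcal D$.

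By Lemma 1, $\mathcal R$ is spanned by the orthonormal rows of a constant $d\times m$ matrix $E$. Hence $r_k=r_kE^\top E$. Taking the coefficient of $\lambda$ in $r_0$ gives $a=aE^\top E$.

Let $B(\lambda)$ be the $d\times d$ matrix with rows $r_kE^\top$, $0\le k<d$. Its determinant is a nonzero polynomial of degree at most $d(d+1)/2$. Moreover,
$$\det B\cdot EM=\operatorname{adj}(B)\,(h,h',\dots,h^{(d-1)})^\top=O(\lambda^{K-d+1}).$$
Since $K-d+1>d(d+1)/2$, we must have $E\mu=0$. Therefore $a\mu=aE^\top E\mu=0$. ∎

### A.2 Moments of a network

**Lemma 3.** Let $g_1,\dots,g_J\in\mathscr G_N$ be 1-Lipschitz with $|g_i(0)|\le1$. Let $\|\theta_i\|\le1$, let $\pi$ be a probability vector, and let $z$ be standard Gaussian. Define
$$A_r=\sum_i\pi_i\,\mathbb E\big[g_i(z)^r\{(\theta_i^\top z)^2-\|\theta_i\|^2\}\big],\qquad \iota=\sum_i\pi_i\,\mathbb E(\partial_{\theta_i}g_i)^2 .$$
Put $m=J3^N$, and take $K$ and $q$ from Lemma 2. Then $\max_{1\le r\le K}|A_r|\ge c\,\iota^{2q}$, where $c=c(N,J)>0$.

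*Proof.* We may assume $\iota>0$, and we have $\iota\le1$. The $i$th summands involve only the projection of $z$ on the span of $\theta_i$ and the first-layer weight vectors of $g_i$. After rotating, and discarding or adding unused coordinates, we may take $z\in\mathbb R^{N+1}$. Fix $R\ge m$, to be chosen later. In Steps 1–3, fix $i$ and write $f=g_i/R$ and $\theta=\theta_i$.

*Step 1: cells.* Let $u(z)$ be the vector of pre-activations of the hidden neurons. For a sign vector $\tau$ with entries in $\{-1,0,1\}$, define an affine map $u^\tau$ by replacing the activation of neuron $l$ by the identity if $\tau_l=1$, and by zero otherwise. Write $\tau'\preceq\tau$ if $\tau'_l\in\{0,\tau_l\}$ for all $l$.

Induction over the layers shows that $u(z)=u^\tau(z)$ whenever $\operatorname{sign}u(z)\preceq\tau$ or $\operatorname{sign}u^\tau(z)\preceq\tau$. Hence
$$F_\tau=\{\operatorname{sign}u=\tau\}=\{\operatorname{sign}u^\tau=\tau\}$$
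is a relatively open convex polyhedron. If it is nonempty, its closure is $\{\operatorname{sign}u^\tau\preceq\tau\}=\bigcup_{\tau'\preceq\tau}F_{\tau'}$, and $f$ is affine on that closure. We call the nonempty sets $F_\tau$ *cells*. There are at most $3^N$ of them.

For a cell $F$, let $V_F$ be the linear space parallel to it. Write $f(z)=c_F+w_F^\top z$ on $F$, with $w_F\in V_F$, and put $\alpha_F=\|w_F\|^2$. Write $F'\lessdot F$ if $F'$ is a cell in the closure of $F$ with $\dim F'=\dim F-1$. These cells partition the relative boundary of $F$, up to lower-dimensional sets. Each lies in a facet of $F$, whose outer unit normal we denote by $n_{FF'}\in V_F$. Since $w_{F'}$ is the projection of $w_F$ on $V_{F'}$,
$$\alpha_F-\alpha_{F'}=(w_F^\top n_{FF'})^2.\tag{7}$$

*Step 2: the differential system.* Define
$$M_F(\lambda)=\pi_i\int_Fe^{\lambda f(z)}\varphi(z)\,dz .$$
The integral is with respect to Lebesgue measure of dimension $\dim F$, or counting measure if $F$ is a point. The function $M_F$ is entire, and $0\le M_F(0)\le1$.

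For $e\in V_F$, apply the divergence theorem on $F$ to the constant field $e$ multiplied by $\exp(\lambda f)\varphi$. Gaussian decay justifies this on unbounded cells. We get
$$\pi_i\int_F(e^\top z)\exp(\lambda f)\varphi=\lambda(e^\top w_F)M_F-\sum_{F'\lessdot F}(e^\top n_{FF'})M_{F'}.\tag{8}$$
For $e=w_F$, the left side equals $M_F'-c_FM_F$. Therefore
$$M_F'=(\lambda\alpha_F+c_F)M_F+\sum_{F'}U_{FF'}M_{F'},$$
where $U_{FF'}=-w_F^\top n_{FF'}$ if $F'\lessdot F$, and $U_{FF'}=0$ otherwise. By (7), condition (5) holds.

*Step 3: the Stein moments.* Gaussian integration by parts gives
$$\mathbb E\big[e^{\lambda f}\{(\theta^\top z)^2-\|\theta\|^2\}\big]=\lambda\,\mathbb E\big[(\theta^\top z)(\partial_\theta f)e^{\lambda f}\big].$$
Split the right side over the full-dimensional cells and use (8) with $e=\theta$. After multiplication by $\pi_i$, it becomes $\lambda\sum_F(\lambda a_F+b_F)M_F$. Here $a_F=(\theta^\top w_F)^2$ for full-dimensional $F$, $a_F=0$ for other cells, and
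$$b_{F'}=-\sum_{F\text{ full-dimensional}:\ F'\lessdot F}(\theta^\top w_F)(\theta^\top n_{FF'}).$$

Now stack the $J$ systems into one block diagonal system, and pad it with zero coordinates to size $m$. With $h=(\lambda a+b)M$, we have shown
$$(k+1)h^{(k)}(0)=R^{-k-1}A_{k+1},\qquad aM(0)=\iota/R^2.\tag{9}$$
Since $\|w_F\|\le1/R$ and $R\ge m$, all entries of $\alpha,U,a,b$ and $M(0)$ lie in $[-1,1]$. Only the intercepts $c_F$ may be too large for Lemma 2.

*Step 4: distant cells.* For every $z\in F$, both $|f(z)|$ and $|c_F|$ are at most $(1+2\|z\|)/R$. If $|c_F|>1$, then $\|z\|\ge R/4$ throughout $F$. For such a cell and $k<K$,
$$|c_FM_F^{(k)}(0)|\le e^{-R^2/64}\int_F(1+2\|z\|)^Ke^{-\|z\|^2/4}dz\le Ce^{-R^2/64}.\tag{10}$$
The last step holds because the integrand is at most $Ce^{-\|z\|^2/8}$, whose integral over any affine subspace is at most $C(8\pi)^{(N+1)/2}$.

Let $\tilde c$ be $c$ with every entry of modulus greater than one replaced by zero. Let $\widetilde M$ solve the system with $\tilde c$ in place of $c$ and with $\widetilde M(0)=M(0)$. Put $\tilde h=(\lambda a+b)\widetilde M$.

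The differences $\widetilde M^{(k)}(0)-M^{(k)}(0)$ start at zero. They obey recursion (6) with the bounded coefficients $\alpha,\tilde c,U$ and the additional term $\operatorname{diag}(\tilde c-c)M^{(k)}(0)$. By (10) and induction on $k$,
$$|\tilde h^{(k)}(0)-h^{(k)}(0)|\le Ce^{-R^2/64},\qquad k<K.$$
The modified tuple belongs to $\mathcal Z$. Lemma 2 and (9) give
$$(\iota/R^2)^q\le C_1\max_{r\le K}|A_r|+C_1e^{-R^2/64},\qquad C_1=C_1(N,J).$$

Choose $R_0\ge m$ such that $C_1e^{-R^2/64}\le R^{-4q}/2$ for all $R\ge R_0$, and take $R=R_0/\sqrt\iota$. Then $(\iota/R^2)^q\ge R^{-4q}$, so the exponential term is at most half the left side. Hence $\max_r|A_r|\ge\iota^{2q}/(2C_1R_0^{2q})$. ∎

### A.3 From moments to slices

**Lemma 4.** Let $\mathbb EX=0$ and $\mathbb EX^2\le2$, and let $\epsilon$ be independent of $(Y_0,X)$. Suppose $\mathbb P(|Y_0|\ge t)$ and $\mathbb P(|\epsilon|\ge t)$ are at most $Be^{-t/B}$ for $t\ge0$. Put $Y=Y_0+\epsilon$ and $D=\sup_t|\mathbb E[\mathbf 1\{Y\le t\}X]|$. Then $|\mathbb E[Y_0^rX]|\le C(r,B)\sqrt D$ for every integer $r\ge1$.

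*Proof.* Write $D(t)=\mathbb E[\mathbf 1\{Y\le t\}X]=-\mathbb E[\mathbf 1\{Y>t\}X]$. By Cauchy–Schwarz, $|D(t)|\le\{2\mathbb P(|Y|\ge|t|)\}^{1/2}$. Taking the geometric mean with the bound $|D(t)|\le D$ gives $|D(t)|\le C\sqrt D\,e^{-|t|/(8B)}$.

Since $Y^r=\int rt^{r-1}(\mathbf 1\{t<Y\}-\mathbf 1\{t<0\})\,dt$, Fubini's theorem gives
$$|\mathbb E[Y^rX]|=\Big|\int rt^{r-1}D(t)\,dt\Big|\le C\sqrt D .$$
The claim follows by induction on $r$ from
$$\mathbb E[Y^rX]=\mathbb E[Y_0^rX]+\sum_{k=1}^{r-1}\binom rk\mathbb E[\epsilon^{r-k}]\,\mathbb E[Y_0^kX].\qquad∎$$

**Proof of Proposition 2.** Dividing $g$ and $\epsilon$ by $L$ changes neither side, so take $L=1$. Put $X=v^\top T(x)v/\rho$ and $\theta_i=\Sigma_i^{-1/2}v/\sqrt\rho$. Then $\|\theta_i\|\le1$.

Write $x=m_I+\Sigma_I^{1/2}z$, where $I$ is the mixture label. The score of a mixture is the posterior average of the component scores, so
$$X=\mathbb E\big[(\theta_I^\top z)^2-\|\theta_I\|^2\ \big|\ x\big].\tag{11}$$
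For a standard normal $Z$ and $|\lambda|\le1/4$, we have $\mathbb Ee^{\lambda(Z^2-1)}=e^{-\lambda}(1-2\lambda)^{-1/2}\le e^{2\lambda^2}$. Jensen's inequality therefore gives
$$\mathbb EX=0,\quad\mathbb EX^2\le2,\quad\mathbb EX^4\le60,\quad\mathbb E\cosh(\lambda X)\le e^{2\lambda^2}\ \ (|\lambda|\le1/4).\tag{12}$$

Apply Lemma 3 to the networks $g_i$ of Assumption 2, with Gaussian input $(z,\xi)$ and directions $(\theta_i,0)$. By (11), $A_r=\mathbb E[g^rX]$. By the chain rule, $\iota=\mathbb E(\partial_vg)^2/\rho$.

Each $|g_i|$ is at most one plus the norm of a standard Gaussian vector of dimension at most $N$. So Lemma 4 applies to $Y_0=g$ with $B=B(N)$, and
$$\rho^{-1}\sup_t|v^\top H(t)v|\ge c\max_{r\le K}A_r^2\ge c\,\iota^{4q}.$$
Since $\iota\le1$, this is at least $(\iota/4)^C$ for a suitable $C(N,J)$. ∎

## B Proofs of the remaining results in Section 3

### B.1 Proof of Proposition 1

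**Lemma 5.** Let $(y_i,X_i)$ be independent copies of $(y,X)$, where $\mathbb E\cosh(\lambda X)\le e^{2\lambda^2}$ for $|\lambda|\le1/4$. For $0<\kappa\le2$,
$$\mathbb P\Big(\sup_t\Big|\frac1n\sum_i\mathbf 1\{y_i\le t\}X_i-\mathbb E[\mathbf 1\{y\le t\}X]\Big|\ge\kappa\Big)\le4e^{-n\kappa^2/32}.$$

*Proof.* Let $V$ be $n$ times the supremum, and let $\varepsilon_i$ be independent random signs. Given the data, the sums $\sum_i\varepsilon_i\mathbf 1\{y_i\le t\}X_i$ are partial sums of independent symmetric variables, ordered by $y_i$. Symmetrization and Lévy's maximal inequality give, for $0\le\lambda\le1/8$,
$$\mathbb Ee^{\lambda V}\le2\,\mathbb E\exp\Big(2\lambda\Big|\sum_i\varepsilon_iX_i\Big|\Big)\le4\{\mathbb E\cosh(2\lambda X)\}^n\le4e^{8n\lambda^2}.$$
Apply Markov's inequality with $\lambda=\kappa/16$. ∎

By (12), Lemma 5 applies to $X=T_{jj}(x)/\rho$. If $n\ge8\log(4p/\nu)$, then $\kappa\le2$. A union bound shows that, with probability at least $1-\nu$, we have $|\widehat\Delta_j-\Delta_j|<\kappa$ for all $j$. By (2), $\Delta_j=0$ for $j\notin\mathcal S_0$, so no such $j$ is selected.

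The second sample size condition says that $\Delta\ge2\kappa$. It implies the first, since $\Delta\le\sqrt2$. On the same event, every $j\in\mathcal S_0$ is then selected. ∎

### B.2 Proofs of Theorem 1 and Corollary 1

Proposition 2, applied to the coordinate vectors, gives $\Delta\ge\Gamma^{-2C}$. Theorem 1 follows from Proposition 1 after enlarging $C$, because $\Gamma\ge2$ and $\log(4p/\nu)\le3\log(p/\nu)$.

For the corollary, note that $f(u,\xi)=g(W^\top u,\xi)$ belongs to $\mathscr G_N$. The design $u=Wx$ satisfies Assumption 1 with the same $\rho$. We can write $W\Sigma_i^{1/2}=(W\Sigma_iW^\top)^{1/2}O_i$, where $O_i$ has orthonormal rows. The standardized version of $f$ in component $i$ is then $(z,\xi)\mapsto g_i(O_i^\top z,\xi)$. So Assumption 2 holds with the same $L$.

Let $H^u(t)$ be the matrix (2) for the pair $(u,y)$. The chain rule in (2) gives $H(t)=W^\top H^u(t)W$. Every unit vector $v\in\mathbb R^k$ has $\mathbb E(\partial_vf)^2\ge\gamma^2$. Proposition 2 with $v=W_{\cdot j}/\|W_{\cdot j}\|$ yields
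$$\Delta_j\ge\|W_{\cdot j}\|^2\{\gamma^2/(4\rho L^2)\}^C,\qquad j\in\mathcal S_0.$$
Proposition 1 completes the proof. ∎

### B.3 Proof of Theorem 2

(a) By (2), $\rho\Delta$ depends only on $G$, the law of $\epsilon$, and $\Omega=(\Sigma_{\mathcal S_0\mathcal S_0})^{-1}$. Matrix inversion preserves null sets. By Proposition 1, it therefore suffices to show that for each $j\in\mathcal S_0$ we have $\Delta_j>0$ for almost every $\Omega$.

For $r=1,2$, define
$$B_r(\Omega)=\int_{\mathbb R^s}G(u)^r\,\partial_j^2e^{-u^\top\Omega u/2}\,du .$$
This is a positive multiple of $\mathbb E[G^rT_{jj}]$. It is real analytic on the positive definite cone, because the integral converges locally uniformly for complex symmetric $\Omega$ with positive definite real part. By Lemma 4, $\Delta_j=0$ implies $B_1(\Omega)=B_2(\Omega)=0$.

Suppose this happens on a set of positive measure. Then $B_1$ and $B_2$ vanish identically. Differentiating repeatedly at $\Omega=I$ gives $\int G^r\partial_j^2(P\varphi)=0$ for every even polynomial $P$.

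Take for $P$ a product of Hermite polynomials of even total degree. The operator $\partial_j^2$ raises the $j$th Hermite index of $P\varphi$ by two. So the Hermite expansion of the even part of $G^r$ contains no term of degree two or more in $u_j$. By continuity, this even part is affine in $u_j$.

Write $G=G_e+G_o$ for the even and odd parts under $u\mapsto-u$. We have shown that $G_e$ and $G_e^2+G_o^2$ are affine along every line parallel to the $j$th axis. The second function is nonnegative, so it is constant on each such line. Then $G_e$ is bounded on the line, and hence constant. It follows that $G_o^2$ is constant, and so is the continuous function $G_o$. Thus $G$ is constant in $u_j$, a contradiction.

(b) Take $L=1$, $j\in\mathcal S_0$ and $X=T_{jj}(x)/\rho$. The proof of Proposition 2 gives $\max_{r\le K}|\mathbb E[g^rX]|\ge\Gamma^{-C_0}$ for some $C_0(N,J)$. By Hölder's inequality, the tail bounds and (12), for $r\le K$,
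$$|\mathbb E[(G^r-g^r)X]|\le r\,\|G-g\|_{L^2}\,\big\|(|G|+|g|)^{r-1}\big\|_{L^4}\|X\|_{L^4}\le C_1\|G-g\|_{L^2}.$$
For $C$ large enough, the right side is at most $\Gamma^{-C_0}/2$. Lemma 4 with $Y_0=G$ then gives $\Delta_j\ge c\,\Gamma^{-2C_0}$. Apply Proposition 1. ∎

## C Proof of Theorem 3

The sample size condition says that $\eta^{1/8}\le\bar\Delta/(3\rho^2s)$. In particular, $\eta\le1$.

The variable $X=1$ satisfies the hypothesis of Lemma 5. So does $X=x_jx_k/2$: since $|x_jx_k|\le(x_j^2+x_k^2)/2$, convexity gives
$$\mathbb E\cosh(\lambda X)\le\mathbb E\cosh(\lambda Z^2/2)\le\cosh(\lambda/2)e^{\lambda^2/2}\le e^{2\lambda^2}.$$
A union bound over these at most $2p^2$ variables shows that, with probability at least $1-\nu$,
$$\|\widehat\Sigma-\Sigma\|_{\max}\le2\eta,\qquad\sup_t\|\widehat Q(t)-Q(t)\|_{\max}\le5\eta .$$
We work on this event. Since $\|\Sigma\|_{\max}\le1$, every matrix $A$ satisfies $\|\widehat\Sigma A\widehat\Sigma-\Sigma A\Sigma\|_{\max}\le8\eta\|A\|_1$.

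Extend $\widehat H(t)$ to all real $t$ as a right-continuous step function, equal to zero below $\min_iy_i$. It then corresponds to the program in Algorithm 2 at every $t$.

The matrix $H(t)$ has at most $s^2$ nonzero entries, and $\mathbb ET_{jk}^2\le2\rho^2$. Thus $\|H(t)\|_1\le B:=2\rho s^2$. Our bound on $\eta$ gives $13\eta B\le\eta^{1/2}$. Hence $H(t)$ is feasible, and $\|\widehat H(t)\|_1\le B$.

The error $E=\widehat H(t)-H(t)$ therefore satisfies
$$\|E\|_1\le2B,\qquad\|\Sigma E\Sigma\|_{\max}\le8\eta B+\eta^{1/2}+5\eta\le2\eta^{1/2}.$$
It follows that
$$\|E\|_F^2\le\rho^2\operatorname{tr}(E\Sigma E\Sigma)\le\rho^2\|E\|_1\|\Sigma E\Sigma\|_{\max}\le8\rho^3s^2\eta^{1/2}\le\tfrac89\eta^{1/4}.$$
So every entry is estimated with error at most $\sqrt{8/9}\,\eta^{1/8}$, uniformly in $t$. Rows of $H(t)$ outside $\mathcal S_0$ vanish, and $\bar\Delta\ge3\eta^{1/8}$. Hence $\widehat{\mathcal S}_0=\mathcal S_0$.

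For a network, Proposition 2 gives $\bar\Delta\ge\Gamma^{-2C}$. Together with $s\le\Gamma^2$, this proves the last assertion. ∎

## D Proof of Theorem 4

We use the hidden-direction construction of Diakonikolas, Kane and Stewart (2017), the correlation argument of Feldman et al. (2017), and the set system of Nisan and Wigderson (1994). Put $Q=3q$. Constants in this proof depend only on $q$.

*Step 1: a quadrature rule.* We claim that there are distinct points $t_1,\dots,t_I$ with
$$\sum_{i=1}^I\varphi^{(k)}(t_i)=0,\qquad1\le k\le Q.\tag{13}$$
Let $V=(\varphi',\dots,\varphi^{(Q)})$. The components of $V'$ are linearly independent functions. So there are $Q$ dyadic rationals at which the values of $V'$ form a basis of $\mathbb R^Q$.

Since $V$ is a Schwartz function with integral zero, Poisson summation gives $\sum_{i\in\mathbb Z}V(ih)=O(h^2)$ as $h=2^{-l}\to0$. Keep finitely many grid points, including the $Q$ chosen ones, so that the sum is still $O(h^2)$. By the inverse function theorem, moving the chosen points by $O(h^2)$ makes the sum zero. For small $h$ the points remain distinct. This proves the claim.

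*Step 2: the networks.* Put $\eta=s^{-1/4}$ and $u(t)=\sum_i(\eta-|t-t_i|)_+$. This is a network with $N=3I$ neurons. For large $s$ the summands have disjoint supports, so $u$ is 1-Lipschitz and $0\le u\le1$.

For $|S|=s$, let $w_S=\mathbf 1_S/\sqrt s$ and $g_S(x)=u(w_S^\top x)$. We may take $L=\rho=1$. Then $\delta^2=\mathbb Eu'(Z)^2/s\asymp\eta/s$, so $\Gamma\asymp s^{5/8}$.

Choose a prime $\ell\in[p/(2s),p/s]$. Then $\ell\ge\sqrt p\ge s$. Identify $\{1,\dots,s\}\times\mathbb F_\ell$ with a subset of the features. Let $S$ range over the graphs, on $s$ fixed points of $\mathbb F_\ell$, of the polynomials of degree at most $\sqrt s$. There are at least $p^{(\sqrt s+1)/2}$ such sets. Two distinct ones share at most $\sqrt s$ elements, so $0\le w_S^\top w_{S'}\le\eta^2$.

*Step 3: correlations.* Inner products and norms are now taken under the standard Gaussian law of $(x,y)$ on $\mathbb R^{p+1}$. Relative to this law, model $S$ has density
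$$D_S(x,y)=e^{yg_S(x)-g_S(x)^2/2}=\sum_{k\ge0}\zeta_k(y)\,h_k(w_S^\top x),$$
where $h_k$ are the orthonormal Hermite polynomials. We have $\sum_k\|\zeta_k\|^2=\mathbb Ee^{u(Z)^2}\le e$. For $k\ge1$,
$$\zeta_k(y)=\frac{(-1)^k}{\sqrt{k!}}\int_{-\eta}^{\eta}\Big(e^{y(\eta-|a|)-(\eta-|a|)^2/2}-1\Big)\sum_i\varphi^{(k)}(t_i+a)\,da .$$
By (13) and Taylor's theorem, the sum over $i$ is $O(\eta^{Q+1-k})$ when $k\le Q$. Hence $\|\zeta_k\|\le C\eta^{Q+1-k}$ for $1\le k\le Q$. For $S\neq S'$,
$$\langle D_S-\zeta_0,D_{S'}-\zeta_0\rangle=\sum_{k\ge1}\|\zeta_k\|^2(w_S^\top w_{S'})^k\le C\eta^{2Q+2}=Cs^{-(3q+1)/2}.$$
With $\tau=\Gamma^{-q}$ we have $\tau^2\asymp s^{-5q/4}$. So this correlation is at most $\tau^2/2$ for large $s$.

*Step 4: counting queries.* Answer each query $f$ with $\langle f,\zeta_0\rangle$. Suppose $B$ of the sets satisfy $\langle f,D_S-\zeta_0\rangle>\tau$. Summing over them and using Cauchy–Schwarz gives $B^2\tau^2\le eB+B^2\tau^2/2$, so $B\le2e/\tau^2$. The same bound applies to $-f$. Each answer is therefore valid for all but at most $11/\tau^2$ sets.

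After fewer than $\tau^2p^{\sqrt s/2}/11$ queries, at least $p^{(\sqrt s+1)/2}-p^{\sqrt s/2}\ge2$ sets are consistent with all the answers. The algorithm's output is wrong for at least one of them. ∎
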